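# Optimal Convex MAP Estimation in Distributed Sensing Networks: Finite-Size Decoupling and the Rate-Distortion Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what least squares with a convex regularizer can achieve in a network of $J$ terminals. The terminals observe $N$ samples of correlated, memoryless, sub-Gaussian sources in Gaussian noise, through independent, underdetermined, well-conditioned, rotationally invariant matrices. Our tool is a finite-size decoupling inequality. For every convex regularizer, and away from explicit degenerate outcomes, it bounds probabilities in the network by a polynomial factor times probabilities in a Gaussian denoising problem. It yields a single-letter description of the closed region of noise levels and distortions achievable by arbitrary convex regularizers, for programs tuned and solved to $\mathrm e^{o(N)}$ digits.

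For Gaussian matrices and vanishing noise, we then solve the design problem for two standard models with Gaussian amplitudes. With a common support, the $\ell_{2,1}$-norm is optimal among all convex regularizers at equal rates, but the rate region is not convex. With a common component and innovations, all with activity of order $\mu\downarrow0$, multi-dimensional soft thresholding is within $O(\mu^2\log(1/\mu))$ of the optimal equal rate. For small $\mu$ it is exactly optimal if the components never overlap.

## I. Introduction

In a distributed sensing network, separate terminals take linear measurements of correlated signals, and a fusion center recovers the signals jointly [2]. The usual decoder is regularized least squares, or equivalently maximum-a-posteriori (MAP) estimation with a postulated prior. Bereyhi, Haghighatshoar and Müller [1] analyzed it by the non-rigorous replica method, extending the decoupling principle of [3] to networks. They questioned the efficiency of the customary $\ell_{2,1}$-norm and proposed multi-dimensional soft thresholding, which did better in their experiments. Their work leaves open which convex regularizer is best, and which rates and distortions convex regularization can reach.

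For a given convex regularizer and Gaussian matrices, the performance follows from Gaussian comparison [4], also when there are several matrices [5]. For one rotationally invariant matrix, message passing covers separable regularizers [6]–[8].

Limits over classes of regularizers are known for one terminal. Celentano and Montanari [9] bounded the error of permutation-invariant convex regularizers for Gaussian matrices under a width condition. Celentano [10] showed that this bound agrees with the one for separable regularizers. Tan, Yang and Rush [8] proved that the Bayes message passing error is a lower bound for fixed separable regularizers and rotationally invariant matrices, again with a width condition in the regime considered here. They also determined when it is attained. In networks, rate regions have been studied for combinatorial decoding [2] and for message passing [11].

Networks present a difficulty that one terminal does not. A single convex function can act on different terminals at arbitrarily different scales. The estimate at one terminal then need not be uniformly Lipschitz in the data of another, and the usual concentration arguments fail. We will see that this lets one convex program imitate successive decoding.

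### Contributions

Under the assumptions of Section II, we prove the following.

- Theorem 1 is a decoupling inequality at finite $N$. It requires no separability, smoothness or strong convexity of the regularizer.
- Theorem 2 proves the prediction of [1] for coercive convex single-letter regularizers with a vanishing tie-breaking term, whenever the fixed-point equations of [1] have a solution.
- Theorem 3 gives the exact rate-distortion region of all convex regularizers, with a strong converse. The region is defined as a closure, and the precision is limited to $\mathrm e^{o(N)}$ digits.
- Theorems 4–6 treat Gaussian matrices and vanishing noise. They give the best equal rate for exchangeable sources and the optimality results stated in the abstract.

The proof of Theorem 1 starts from a change of variables of Kac–Rice type, as used for the Lasso in [13]. Its expansion of a determinant is modeled on the conic kinematic formula [12] and on finite free convolution [14]. The two orthogonal vectors it uses are those of orthogonal and vector message passing [15], [16].

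### Notations

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The density of $\mathcal N(0,\theta^2\mathbf I_N)$ is $\varphi_\theta$. Convex functions are proper and lower semicontinuous, and may take the value $+\infty$. A bar denotes an average over $i\in[N]$. The positive constants $c,C$ may change between lines. "With high probability" means with probability tending to one.

## II. Problem Formulation

Terminal $j\in[J]$ observes $y_j=\mathbf A_jx_j+z_j$, where $\mathbf A_j\in\mathbb R^{M_j\times N}$. The source ensemble $x=(x_1,\dots,x_J)$, the $J$ matrices and the $J$ noise vectors are independent. In asymptotic statements $J$ is fixed and the following hold.

(a) The samples $x^J_n=(x_{1n},\dots,x_{Jn})$ are independent copies of $X\in\mathbb R^J$. We have $\mathbb E\,\mathrm e^{c\|X\|^2}<\infty$ for some $c>0$, and no $X_j$ is almost surely constant.

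(b) The Gram matrix is $\mathbf J_j=\mathbf A_j^{\mathsf T}\mathbf A_j=\mathbf U_j\,\mathrm{diag}(d_j)\,\mathbf U_j^{\mathsf T}$, with $\mathbf U_j$ Haar orthogonal and independent of $d_j$. With high probability, $M_j$ eigenvalues lie in a fixed interval $[1/\kappa,\kappa]$. The empirical law of all $N$ eigenvalues converges in probability to a deterministic law $\nu_j$.

(c) $M_j/N\to\rho_j\in(0,1)$.

(d) $z_j\sim\mathcal N(0,\sigma_j^2\mathbf I)$ with $\sigma_j>0$.

Examples are uniformly random matrices with orthonormal rows, and *Gaussian matrices*, whose entries are independent $\mathcal N(0,1/M_j)$.

### A. Convex Joint MAP Estimation

The fusion center minimizes
$$\mathcal E(v)=\sum_{j=1}^J\frac{\|y_j-\mathbf A_jv_j\|^2}{2\lambda_j}+u_N(v).\tag{1}$$
Here $\lambda_j>0$, and the *utility* $u_N$ is any deterministic convex function on $\mathbb R^{JN}$. It is *single-letter* if $u_N(v)=\sum_nu(v_n^J)$ for a fixed function $u$ on $\mathbb R^J$.

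### B. Performance Measure

Fix the source and the matrix ensembles. A pair $(\sigma,D)$ of $J$-vectors is *achievable* if there are utilities $u_N$, tolerances $\epsilon_N$ and tuning factors $\lambda_j=\lambda_j(N)$ with
$$\exp(-\mathrm e^{o(N)})\le\epsilon_N\le\min\{1,\lambda_1,\dots,\lambda_J\}\tag{2}$$
such that the following event has probability bounded away from zero: $\mathcal E$ is bounded below, and every $v$ with $\mathcal E(v)\le\inf\mathcal E+\epsilon_N$ satisfies $\|v_j-x_j\|^2\le ND_j$ for all $j$.

Condition (2) restricts only the numerical precision and places no restriction on $u_N$. The *rate-distortion region* $\mathcal R$ at the rates $\rho$ is the closure in $[0,\infty)^{2J}$ of the set of achievable pairs.

## III. Main Results

The results of this section are proved in Section V.

### A. Decoupling at Finite Size

Let $\hat x$ be the minimizer of (1) of least norm, when one exists. Put
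$$e_j=\hat x_j-x_j,\qquad w_j=\mathbf A_j^{\mathsf T}(y_j-\mathbf A_j\hat x_j).$$
For $\theta,t\in(0,\infty)^J$, the *decoupled network* draws independent vectors $r_j\sim\mathcal N(0,\theta_j^2\mathbf I_N)$ and sets
$$x+e=\operatorname*{argmin}_v\sum_j\frac{\|x_j+r_j-v_j\|^2}{2\lambda_jt_j}+u_N(v),\qquad w_j=\frac{r_j-e_j}{t_j}.\tag{3}$$
Its law is denoted by $\mathbb P_{\theta,t}$. Let $\mathcal B_R$ be the set of $(e,w)$ such that, for all $j$,
$$\|e_j\|<R,\qquad \mathrm e^{-R}<\|w_j\|<R,\qquad\operatorname{dist}(e_j,\mathbb Rw_j)>1/R.$$

**Theorem 1.** Fix $x$ and the eigenvalues, and let $R\ge N\ge4$. Suppose that $\sigma_j\ge1/R$ and that each $\mathbf J_j$ has at least three eigenvalues in $[1/R,R]$. Then, for every convex $u_N$, all $\lambda_j>0$ and every Borel set $E\subset\mathcal B_R$,
$$\mathbb P\{\hat x\text{ exists and }(e,w)\in E\}\le R^{CJ}\sup_{\theta,t}\mathbb P_{\theta,t}\{(e,w)\in E\},$$
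where $C$ is an absolute constant.

For fixed $J$ and $R$ polynomial in $N$, the loss is polynomial, although $w_j$ may be exponentially small.

### B. Decoupling Property

Let $Y_j=X_j+\theta_jG_j$, with $G\sim\mathcal N(0,\mathbf I_J)$ independent of $X$. For a square-integrable estimate $g(Y)$, define
$$\mathsf{mse}_j=\mathbb E(g_j(Y)-X_j)^2,\qquad\alpha_j=\mathbb E[G_jg_j(Y)]/\theta_j.$$
The single-letter MAP estimator with weights $\tau\in(0,\infty)^J$ is
$$g_{u,\tau}(y)=\operatorname*{argmin}_{v\in\mathbb R^J}\sum_j\frac{(y_j-v_j)^2}{2\tau_j}+u(v).$$

The spectrum enters through $d\sim\nu_j$ and
$$\beta=\frac{td}{1-\alpha+\alpha td}.\tag{4}$$
For $0\le\alpha<\rho_j$, monotonicity in $t$ gives a unique solution $t=t_j(\alpha)\in(0,\infty)$ of $\mathbb E\beta=1$. At $\alpha=\rho_j$ we set $t_j=\infty$ and $\beta=1\{d>0\}/\rho_j$. The functions
$$\Gamma_j(\alpha)=\frac{\mathbb E(1-\beta)^2}{(1-\alpha)^2},\qquad\Lambda_j(\alpha)=\mathbb E[\beta^2/d;\,d>0]$$
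are positive and continuous on $[0,\rho_j]$. The *terminal equation* is
$$\theta_j^2=\Gamma_j(\alpha_j)\,(p_j-\alpha_j^2\theta_j^2)+\Lambda_j(\alpha_j)\,\sigma_j^2.\tag{5}$$
A *fixed point* for $(u,\lambda,\sigma)$ is a pair $(\theta,\tau)\in(0,\infty)^{2J}$ such that $g_{u,\tau}$ satisfies $\alpha_j<\rho_j$, $\tau_j=\lambda_jt_j(\alpha_j)$, and (5) with $p_j=\mathsf{mse}_j$, for all $j$.

These are the replica symmetric equations of [1], with $\chi_j=\tau_j\alpha_j$. Indeed, let $\mathrm G$ and $\mathrm R$ be the Stieltjes and R-transforms as defined there, and drop $j$. The condition $\mathbb E\beta=1$ reads $\mathrm G(-(1-\alpha)/(\alpha t))=\alpha t$, that is, $\mathrm R(-\alpha t)=1/t$. Differentiating this relation turns (5) into
$$\theta^2=\sigma^2t+t^2\mathrm R'(-\alpha t)\,(p-\sigma^2\alpha t).$$
For Gaussian matrices $\mathrm R(\omega)=\rho/(\rho-\omega)$, so (5) becomes
$$\theta_j^2=\sigma_j^2+p_j/\rho_j.\tag{6}$$

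**Theorem 2.** Let $u_N$ be single-letter with $u$ convex and coercive, and fix $\lambda$. Let $\hat x$ minimize $\mathcal E(v)+\eta_N\|v\|^2/2$, where $\exp(-\mathrm e^{o(N)})\le\eta_N\to0$. If $u$ is strongly convex, $\eta_N=0$ is also allowed. If a fixed point $(\theta,\tau)$ exists, it is unique, and
$$\frac1N\sum_n\mathsf d(\hat x_n^J;x_n^J)\to\mathbb E\,\mathsf d(g_{u,\tau}(Y);X)$$
in probability for every continuous function $\mathsf d$ of at most quadratic growth.

### C. The Rate-Distortion Region

Put $\mathbf T=\mathrm{diag}(\tau)$. By Moreau's theorem [17], the maps $g_{u,\tau}$ with $u$ convex are exactly the maps
$$g=\mathbf T\nabla\phi,\qquad\text{with both }\phi\text{ and }\tfrac12y^{\mathsf T}\mathbf T^{-1}y-\phi\text{ convex}.\tag{7}$$
Call a measurable map $g$ *successive* if, for some $\tau$ and some ordered partition $B_1,\dots,B_m$ of $[J]$, each block $g_{B_\ell}$ has two properties:

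- it does not depend on the later blocks of $y$;
- for each value of the earlier blocks, it has the form (7) in $y_{B_\ell}$, with weights $\tau_{B_\ell}$.

**Theorem 3.** The region $\mathcal R$ is the closure of the set of $(\sigma,D)$, with all $\sigma_j>0$, for which there are $\theta$, $p$ and a map $g$ of the form (7) satisfying (5) and
$$\alpha_j\le\rho_j,\qquad\mathsf{mse}_j\le p_j\le D_j\qquad(j\in[J]).\tag{8}$$
Allowing successive maps gives the same closure. Every point of $\mathcal R$ is a limit of pairs that are achieved with high probability by strongly convex single-letter utilities and fixed tuning factors.

For fixed $(\theta,\tau,\alpha,p)$, these conditions are convex in $\phi$. The search over all convex functions of $JN$ variables thus reduces to a finite-parameter family of convex feasibility problems for one function of $J$ variables.

## IV. Distributed Compressive Sensing

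In this section the matrices are Gaussian. Call $\rho\in(0,1)^J$ *lossless* if $(0,0)\in\mathcal R$. By Theorem 3 and (6), this holds exactly when there is a sequence of vectors $\theta\to0$ and maps $g$ with
$$\alpha_j\le\rho_j,\qquad\mathsf{mse}_j<\rho_j\theta_j^2\qquad(j\in[J]).\tag{9}$$
The maps may be taken either of the form (7) or successive.

### A. The Best Equal Rate

Let $\mathcal F$ be either the class of all convex functions on $\mathbb R^J$, or the positive multiples of a permutation-invariant norm $f$. Define
$$\delta(\mathcal F)=\frac1J\inf_{u\in\mathcal F}\mathbb E\operatorname{dist}^2(G,\partial u(X)).\tag{10}$$
We write $\rho^\star$ for this number in the first case and $\delta(f)$ in the second. The latter is the familiar expression from [12], [18].

**Theorem 4.** Let $X$ be exchangeable. Maps $g_{u,\tau}$ with $u\in\mathcal F$ can satisfy (9) with $\theta\to0$ if $\min_j\rho_j>\delta(\mathcal F)$. They cannot if $\max_j\rho_j<\delta(\mathcal F)$. In particular, $\rho^\star$ is the lossless threshold at equal rates.

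*Proof.* Write $\delta=\delta(\mathcal F)$. The square-integrable functions $W$ of $(X,G)$ with $W\in\partial u(X)$ for some $u\in\mathcal F$ form a convex cone. Let $W^\star$ be the projection of $G$ onto its closure, and put $V=G-W^\star$. Then $\mathbb E\langle V,W^\star\rangle=0$, and $\mathbb E\langle V,W\rangle\le0$ on the cone. By symmetry, $\mathbb E(W_j^\star)^2=1-\delta$.

For the first claim, take a nearly optimal $u$ and average it over permutations. The projection $W$ of $G$ onto $\partial u(X)$ is then close to $W^\star$ in $L^2$. Set all $\theta_j$ and $\tau_j$ equal to $\varepsilon\downarrow0$. The difference quotients of $u$ decrease to its directional derivative, so $(g(Y)-X)/\varepsilon\to G-W$. The convergence is dominated by $\|G-W\|$, because $g$ is nonexpansive and $g(X+\varepsilon W)=X$. Hence the limits of $\mathsf{mse}_j/\varepsilon^2$ and $\alpha_j$ are as close to $\delta$ as we wish.

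For the second claim, suppose that (9) holds and put $W_j=(Y_j-g_j(Y))/\tau_j$. Then $W\in\partial u(g(Y))$, $\tau_j\mathbb E[G_jW_j]=(1-\alpha_j)\theta_j>0$, and
$$\tau_j^2\,\mathbb EW_j^2\le(1-2\alpha_j+\rho_j)\theta_j^2\le\frac{(1-\alpha_j)^2\theta_j^2}{1-\rho_j}.$$
Rescale $u$ and $\tau$ so that $\sum_j\|W_j\|_{L^2}=1$. By Cauchy–Schwarz,
$$\mathbb E\langle V,W\rangle\ge\min_j\sqrt{1-\rho_j}-\sqrt{1-\delta}>0.\tag{11}$$
Take a subsequential limit in law of $(X,G,V,W)$. The bound (11) persists by uniform integrability.

Since $g(Y)\to X$, the limit pair $(X,W)$ has cyclically monotone support. Such a set lies in the subdifferential of a convex function [19, Thm. 24.8]. In the norm case, the multiples of $f$ stay bounded because $\mathbb P\{X\ne0\}>0$, so the limit satisfies $W\in b\,\partial f(X)$ for some $b\ge0$. In both cases $\mathbb E[W\mid X,G]$ lies in the closed cone, which contradicts (11). ∎

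### B. Sources with a Common Support

Let $X=s\xi$, where $s\sim\mathrm{Bernoulli}(\mu)$ with $0<\mu<1$ and $\xi\sim\mathcal N(0,\mathbf I_J)$ are independent. The $\ell_{2,1}$-norm is the single-letter utility with $u=\|\cdot\|$. Its threshold is
$$\delta_J=\mu+\frac1J\min_{b\ge0}\left[\mu b^2+(1-\mu)\,\mathbb E(\|G\|-b)_+^2\right].\tag{12}$$
This expression is known, as is the advantage of James–Stein message passing over it for long blocks [20], [21].

**Theorem 5.** For this source and $J\ge2$:

1. $\rho^\star=\delta_J\ge2\mu-\mu^2$, so no convex utility improves on the $\ell_{2,1}$-norm at equal rates.
2. Every $\rho$ with $\rho_1>\delta_1$ and $\rho_2,\dots,\rho_J>\mu$ is lossless.
3. The set of lossless rate vectors is not convex.

*Proof.* 1) A function $u$ with finite cost in (10) is finite everywhere. Let $h=u'(0;\cdot)$. Then $\operatorname{dist}(G,\partial u(0))\ge(\|G\|-h(G/\|G\|))_+$. At almost every $x\ne0$,
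$$\mathbb E\|G-\nabla u(x)\|^2\ge J+h(x/\|x\|)_+^2.$$
Both directions are uniform on the sphere, and $\|G\|$ is independent of its direction. Averaging over directions gives a cost of at least $J\delta_J$. The stated lower bound follows from $\mathbb E(\|G\|-b)_+^2\ge(\sqrt J-b)_+^2$.

2) Take $g_1$ to be soft thresholding, as in Theorem 4 with one terminal. For $j\ge2$, take $\theta_j=\theta_1^{1/8}$ and
$$g_j(y)=y_j\,1\{|y_1|>\sqrt{\theta_1}\}.$$
This map is successive. As $\theta_1\downarrow0$, false alarms have vanishing probability, and misses have probability $O(\theta_j^4)$. Hence $\alpha_j\to\mu$ and $\mathsf{mse}_j/\theta_j^2\to\mu$, which gives (9).

3) The minimum in (12) increases strictly with $J$. Therefore $(\delta_1+(J-1)\mu)/J<\delta_J$. Take a vector in part 2 close to its corner. The average of its permutations is not lossless, by part 1. ∎

For small $\mu$ and large $J$, one well-measured terminal thus nearly halves the total rate that a convex program needs.

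### C. Multi-dimensional Soft Thresholding

Consider the symmetric case of the model in [1], now with $J\ge2$ terminals:
$$X_j=\xi_Cs_C+\xi_js_j.$$
All variables are independent, with $\xi_C\sim\mathcal N(0,\upsilon_C^2)$, $\xi_j\sim\mathcal N(0,\upsilon^2)$, $s_C\sim\mathrm{Bernoulli}(\mu_C)$ and $s_j\sim\mathrm{Bernoulli}(\mu)$. Define
$$f_\gamma(v)=\min_{b\in\mathbb R}\Big\{\gamma|b|+\sum_j|v_j-b|\Big\}.$$
This is the weighted $\ell_1$ formulation of [2]. For $J=2$ and $0<\gamma\le2$, it is a multiple of the soft thresholding utility $|v_1|+|v_2|+\psi|v_1-v_2|$ of [1], with $\psi=2/\gamma-1$.

**Theorem 6.** Fix $J\ge2$ and positive values of $\upsilon_C$, $\upsilon$ and $\mu_C/\mu$. As $\mu\downarrow0$, there is $\gamma=\sqrt J+o(1)$ such that
$$\delta(f_\gamma)\le\rho^\star+O(\mu^2\log(1/\mu)),\qquad\text{while}\qquad\delta(\|\cdot\|)\ge\rho^\star+c\,\mu\log\log(1/\mu).$$
If the source is conditioned on $s_C+\sum_js_j\le1$, then $\gamma=\sqrt J+o(1)$ can be chosen so that $\delta(f_\gamma)=\rho^\star$ for all small $\mu$.

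For two terminals, this choice has $\psi\to\sqrt2-1$.

*Proof.* Put $L=\sqrt{2\log(1/\mu)}$ and $\pi=\mathbb P\{X\ne0\}\asymp\mu$. Let $a_\ell$ run over the $2J+2$ signed unit vectors along the axes and the main diagonal. With probability $\pi_\ell\asymp\mu$ we have $X=\upsilon_\ell\zeta a_\ell$, where $\upsilon_\ell>0$ is fixed and $\zeta$ is standard half-normal. The other nonzero values have total probability $O(\mu^2)$, or zero for the conditioned source.

Let $K(h)=\{w:\langle w,a_\ell\rangle\le h_\ell\text{ for all }\ell\}$. Let $F_\ell(h)$ be the face on which constraint $\ell$ is tight, and define
$$\Phi(h)=(1-\pi)\,\mathbb E\operatorname{dist}^2(G,K(h))+\sum_\ell\pi_\ell\,\mathbb E\operatorname{dist}^2(G,F_\ell(h)).$$
The function $\Phi$ is convex. It is invariant under permutations of the terminals and under a global sign change.

Suppose that all $h_\ell=(1+o(1))L$. Then
$$F_\ell(h)-h_\ell a_\ell=\{w\perp a_\ell:\langle w,a_k\rangle\le b_k\text{ for }k\ne\ell\},\tag{13}$$
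where $b_k=h_k-h_\ell\langle a_\ell,a_k\rangle\ge cL$. This set has diameter $O(L)$. If $h$ is also invariant under the symmetries above, then $K(h)$ and $F_\ell(h)$ are the subdifferentials at $0$ and $a_\ell$ of a multiple of $f_\gamma$, with $\gamma=\sqrt J+o(1)$. Therefore
$$J\delta(f_\gamma)\le\Phi(h)+O(\mu^2L^2),\tag{14}$$
with no error term for the conditioned source.

First take all $h_\ell=(L^2-6\log L)^{1/2}$. Shrinking $G$ radially shows that $\operatorname{dist}(G,K(h))\le C\max_\ell(\langle G,a_\ell\rangle-h_\ell)_+$. Since $\mathbb E(G_1-b)_+^2\asymp b^{-3}\mathrm e^{-b^2/2}$ for large $b$, we get
$$J\rho^\star\le\pi\,(L^2-6\log L+O(1)).\tag{15}$$
On the other hand, $\mathbb E(\|G\|-b)_+^2\ge cL^{-2}\mathrm e^{-b^2/2}$ for $0\le b\le L$. If $b^2=L^2-5\log L-z$ with $z\ge0$, this is at least $c\mu L^{1/2}\mathrm e^{z/2}$. Hence, for small $\mu$,
$$J\delta(\|\cdot\|)\ge\min_{b\ge0}\left[\pi b^2+(1-\pi)\,\mathbb E(\|G\|-b)_+^2\right]\ge\pi(L^2-5\log L).$$
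Together with (15), this proves the claim about the $\ell_{2,1}$-norm.

Now take any convex $u$ with $\mathbb E\operatorname{dist}^2(G,\partial u(X))\le\pi L^2$. By (15), only such functions matter in (10). The function $u$ is finite everywhere, and we normalize $u(0)=0$. Put $h_\ell=u'(0;a_\ell)$, so that $\partial u(0)\subset K(h)$. For almost every $\zeta$, all $w\in\partial u(\upsilon_\ell\zeta a_\ell)$ satisfy
$$\langle w,a_\ell\rangle=h_\ell+\Delta_\ell(\zeta),\qquad\Delta_\ell(\zeta)\ge0.$$
The cost at the origin forces $h_\ell\ge(1-o(1))L$. The cost on the rays then gives $\sum_\ell\pi_\ell h_\ell^2\le\pi L^2$ and $\mathbb E\Delta_\ell<\infty$. Thus all $h_\ell=(1+o(1))L$, uniformly in $u$.

Apply the subgradient inequality between $\upsilon_\ell\zeta a_\ell$ and $\upsilon_k\zeta a_k$, and use convexity along both rays. This gives
$$\langle w,a_k\rangle\le h_k+\Delta_k(\zeta)+(\upsilon_\ell/\upsilon_k)\Delta_\ell(\zeta).$$
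Put $\Delta=\sum_k\Delta_k(\zeta)$. The part of $w$ orthogonal to $a_\ell$ lies in the set (13) dilated by $1+C\Delta/L$, and so within $C\Delta$ of that set. The set contains $0$. Treating the parallel and orthogonal parts separately, we obtain
$$\mathbb E_G\operatorname{dist}^2(G,\partial u(\upsilon_\ell\zeta a_\ell))\ge\mathbb E\operatorname{dist}^2(G,F_\ell(h))+2h_\ell\Delta_\ell-C\Delta.$$
The $\pi_\ell$ are comparable and $h_\ell\to\infty$. The corrections therefore have a nonnegative weighted sum for small $\mu$, and the cost of $u$ is at least $\Phi(h)$.

Symmetrizing $h$ does not increase $\Phi$. To finish, minimize $\Phi$ over symmetric $h$ in the compact range just found, and apply (14). ∎

## V. Derivations

### A. Proof of Theorem 1

Assume first that $u_N$ is $C^2$ and strongly convex, and that all eigenvalues are positive. The optimality conditions are
$$w_j=\lambda_j\nabla_ju_N(x+e),\qquad w_j+\mathbf J_je_j=\mathbf A_j^{\mathsf T}z_j.$$
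The first equation makes $w$ a function of $e$, and the left side of the second is then a diffeomorphism in $e$.

Let $\mathbf J=\bigoplus_j\mathbf J_j$. Let $\mathbf H\succ0$ be the Hessian of $u_N$ at $x+e$, with block $(j,j')$ multiplied by $\sqrt{\lambda_j\lambda_{j'}}$. Changing variables shows that $e$ has density
$$\prod_j\Xi_j(e_j,w_j)\cdot\widetilde{\mathbb E}\det(\mathbf J+\mathbf H).\tag{16}$$
Here $\Xi_j$ is the Haar average of the $\mathcal N(0,\sigma_j^2\mathbf J_j)$ density at $w_j+\mathbf J_je_j$. The expectation $\widetilde{\mathbb E}$ is under the Haar laws reweighted by these densities. Under it the $\mathbf J_j$ remain independent, and each is invariant under conjugation by the orthogonal maps that fix $e_j$ and $w_j$. On $\mathcal B_R$ this group is $O(N-2)$.

Let $S_k$ be the $k$th elementary symmetric polynomial. For $k\in\{0,\dots,N\}^J$, let $m_k$ be the sum of the principal minors of $\mathbf H$ obtained by deleting $k_j$ indices from each block $j$. Then $m_k\ge0$ and
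$$\sum_km_k\prod_jt_j^{N-k_j}=\det\Big(\mathbf I+\Big(\bigoplus_jt_j\mathbf I_N\Big)\mathbf H\Big).\tag{17}$$

**Lemma 1.** On $\mathcal B_R$,
$$\widetilde{\mathbb E}\det(\mathbf J+\mathbf H)\le N^{2J}\sum_km_k\prod_j\frac{S_{k_j}(d_j)}{\binom N{k_j}}.$$

*Proof.* The averaged exterior power $\widetilde{\mathbb E}\wedge^i\mathbf J_j$ is positive semidefinite, has trace $S_i(d_j)$, and commutes with $O(N-2)$. Under this group, $\wedge^i\mathbb R^N$ is a sum of copies of the irreducible spaces $\wedge^{i-\ell}\mathbb R^{N-2}$, $\ell=0,1,2$. Each nonzero one has dimension at least $\binom Ni/N^2$. Every eigenspace is invariant and so has at least this dimension. Hence the largest eigenvalue is at most $N^2S_i(d_j)/\binom Ni$.

On the full exterior algebra,
$$\det(\mathbf J+\mathbf H)=\det\mathbf H\cdot\operatorname{tr}[\wedge(\mathbf H^{-1})\wedge(\mathbf J)],\qquad\wedge(\mathbf J)=\bigoplus_k\bigotimes_j\wedge^{k_j}\mathbf J_j.$$
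Insert the eigenvalue bounds, using independence and $\wedge(\mathbf H^{-1})\succeq0$. Jacobi's identity for complementary minors gives the claim. ∎

Now fix one terminal, drop its index, and fix $k\in\{0,\dots,N\}$. Put
$$\alpha=\frac{k+1}{N+2},\qquad s=\frac{\alpha t}{1-\alpha},\qquad r=e+tw,\qquad r'=e-sw.$$
Choose $t>0$ so that $\langle r,r'\rangle=0$. This is a quadratic equation in $t$ with exactly one positive root, which depends continuously on $(e,w)$. We have
$$e=\alpha r+(1-\alpha)r',\qquad tw=(1-\alpha)(r-r').\tag{18}$$
Let $\theta=\|r\|/\sqrt N$ and $\vartheta=\|r'\|/\sqrt N$, and let $\beta_i$ be (4) at the eigenvalue $d_i$. Define
$$\Sigma_i=\begin{pmatrix}1&\vartheta(1-\beta_i)/\theta\\ \vartheta(1-\beta_i)/\theta&\big(\vartheta^2(1-\beta_i)^2+\sigma^2\beta_i^2/d_i\big)/\theta^2\end{pmatrix},\qquad\Delta=\frac{\|\bar\Sigma-\mathbf I_2\|}{\max_i\|\Sigma_i\|}.$$
Then $\Delta\le1$. These quantities extend continuously to $d_i=0$.

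**Lemma 2.** On $\mathcal B_R$,
$$\Xi(e,w)\,\frac{S_k(d)}{\binom Nk}\le R^C\,\mathrm e^{-N\Delta^2/8}\,t^{N-k}\varphi_\theta(e+tw).$$

*Proof.* Freeze $t,s,\theta,\vartheta$. Draw $\tilde r'\sim\mathcal N(0,\vartheta^2\mathbf I)$ independently of $(\mathbf A,z)$, and solve
$$\tilde w+\mathbf A^{\mathsf T}\mathbf A\tilde e=\mathbf A^{\mathsf T}z,\qquad\tilde e-s\tilde w=\tilde r'.$$
The density of $(\tilde e,\tilde w)$ at $(e,w)$ is $\Xi(e,w)\,\varphi_\vartheta(r')\prod_i(1+sd_i)$.

Put $\tilde r=\tilde e+t\tilde w$. In the eigenbasis, the pairs $(\tilde r_i'/\vartheta,\tilde r_i/\theta)$ are independent with laws $\mathcal N(0,\Sigma_i)$. Let $q$ be the density at $N\mathbf I_2$ of their $2\times2$ Gram matrix $Q$. Let $q_0$ be the same density when all $\Sigma_i=\mathbf I_2$. Stirling's formula for the Wishart density gives $q_0\ge cN^{-3/2}$.

Two rotation-invariant densities of a pair of vectors have the same ratio as the densities of their Gram matrices. The map $(\tilde e,\tilde w)\mapsto(\tilde r,\tilde r')$ has Jacobian $(t+s)^N$. Therefore
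$$\Xi(e,w)\prod_i(1+sd_i)=(t+s)^N\varphi_\theta(r)\,q/q_0.$$
Since $s^kS_k(d)\le\prod_i(1+sd_i)$, it follows that
$$\Xi(e,w)\frac{S_k(d)}{\binom Nk}\le\frac{t^{N-k}\varphi_\theta(r)}{\binom Nk\alpha^k(1-\alpha)^{N-k}}\cdot\frac q{q_0}.$$
By the choice of $\alpha$, the binomial probability is at least $\mathrm e^{-2}/(N+1)$.

It remains to bound $q$. By (18), $\alpha\|r\|\le\|e\|$ and $(1-\alpha)\|r\|\le t\|w\|$. For three indices with $d_i\in[1/R,R]$ we thus have
$$(\det\Sigma_i)^{-1/2}=\frac\theta{\sigma\sqrt{d_i}}\Big(\frac{1-\alpha}t+\alpha d_i\Big)\le\frac{\|w\|+d_i\|e\|}{\sigma\sqrt{Nd_i}}\le R^3.$$
The Gram map sends Lebesgue measure on $\mathbb R^{3\times2}$ to a constant multiple of Lebesgue measure on positive definite matrices. Conditioning on the other indices therefore bounds the density of $Q$ by $CR^9$.

To gain the exponential factor, let $M=\max_i\|\Sigma_i\|$. Choose a unit vector $a$ with $|a^{\mathsf T}(\bar\Sigma-\mathbf I)a|=M\Delta$. Tilt the law by $\exp(b\,a^{\mathsf T}Qa)$, where $|b|=\Delta/(4M)$ and $b$ has the sign of $1-a^{\mathsf T}\bar\Sigma a$. The pairs stay independent and Gaussian, and their covariance determinants change by bounded factors. So the tilted density of $Q$ is also at most $CR^9$.

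For standard normal $Z$ and $|h|\le1/4$, we have $\mathbb E\,\mathrm e^{h(Z^2-1)}\le\mathrm e^{2h^2}$. Undoing the tilt gives
$$q\le CR^9\exp\big(N(2b^2M^2-|b|M\Delta)\big)=CR^9\mathrm e^{-N\Delta^2/8}.\qquad∎$$

On $\mathcal B_R$, (18) gives
$$1/R\le\|r\|\le(N+2)R,\qquad\|r\|/(N+2)\le t\|w\|\le(N+3)R.$$
Thus $t$ and $\theta$ lie in $[\mathrm e^{-3R},\mathrm e^{3R}]$. Cover this interval by a geometric grid with ratio $1+R^{-5}$ and $O(R^6)$ points. Replacing $(\theta,t)$ by adjacent grid values moves $r$ by at most $\|r\|/N$. It therefore changes $t^{N-k}\varphi_\theta(e+tw)$ by a bounded factor.

Now combine (16), Lemmas 1 and 2, and (17). The determinant in (17), multiplied by $\prod_j\varphi_{\theta_j}(e_j+t_jw_j)$, is exactly the density of $e$ in the decoupled network (3). We obtain the following inequality between measures on $\mathcal B_R$:
$$\mathbb P\le R^{CJ}\sum_{k,\theta,t}\omega_{k,\theta,t}\,\mathbb P_{\theta,t}.\tag{19}$$
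The sum is over $k$ and the grid, and has at most $R^{CJ}$ terms. The weight $\omega_{k,\theta,t}(e,w)$ equals $\exp(-N\sum_j\Delta_j^2/8)$ if all the parameters determined by $(k,e,w)$ are within a factor $1+R^{-5}$ of $(\theta,t)$. Otherwise it is zero. It is upper semicontinuous and does not depend on $x$ or $u_N$.

We remove the extra assumptions by three successive limits.

1. Let positive eigenvalues decrease to zero where needed.
2. Approximate a strongly convex utility by mollified Moreau envelopes.
3. Approximate a convex utility by $u_N+\eta\|v\|^2/2$ with $\eta\downarrow0$.

In each limit the solutions of (3) converge. So do the solutions of (1), in the last case to the least-norm minimizer whenever it exists. Test (19) against nonnegative continuous functions with compact support in the open set $\mathcal B_R$. Fatou's lemma and upper semicontinuity preserve the inequality. Since $\omega\le1$, Theorem 1 follows. ∎

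### B. Transfer to the Decoupled Network

We first exclude the degenerate outcomes.

**Lemma 3.** Let $u_N$ be $\eta$-strongly convex, where $\eta>0$ may depend on $N$. Then:

1. $\|w_j\|\ge(1+\kappa/(\lambda_j\eta))^{-1}$ with high probability.
2. $\lim_{\varepsilon\downarrow0}\limsup_N\mathbb P\{\operatorname{dist}(e_j,\mathbb Rw_j)\le\varepsilon\sqrt N\}=0$.

*Proof.* We condition on spectra that satisfy the bounds in (b).

1) Let $\tilde x$ minimize (1) without its $j$th data term. Strong convexity gives $\|\hat x-\tilde x\|\le\|w_j\|/(\lambda_j\eta)$, and so
$$\|\mathbf A_j^{\mathsf T}(y_j-\mathbf A_j\tilde x_j)\|\le(1+\kappa/(\lambda_j\eta))\,\|w_j\|.$$
Since $\tilde x$ does not depend on $z_j$, the left side exceeds $1$ with high probability.

2) Let $\Pi$ project onto $w_j^\perp$. It is a function of the data. Choose $n$ uniformly from $[N]$, and obtain $x'$ from $x$ by redrawing sample $n$. By (a), there are $a,b>0$ such that $\mathbb P\{|X_j-v|\ge4a\}\ge b$ for every $v\in\mathbb R$.

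Let $F$ be the set of tuples $(n,x,\mathbf A,y)$ with $\|\Pi e_j\|\le2\varepsilon\sqrt N$ and $|(\Pi e_j)_n|\ge a$. It has probability at most $4\varepsilon^2/a^2$. Since $\Pi_{nn}\ge1/2$ for all but at most one $n$,
$$\mathbb P\{(n,x',\mathbf A,y)\in F\}\ge b\left(\mathbb P\{\|\Pi e_j\|\le\varepsilon\sqrt N\}-\varepsilon^2/a^2\right)-o(1).$$
The relative entropy of the law of $(n,x',\mathbf A,y)$ from that of $(n,x,\mathbf A,y)$ is at most $\sum_j\kappa\operatorname{Var}(X_j)/\sigma_j^2$. By data processing, the left side is at most $C/\log(a^2/(4\varepsilon^2))$ for small $\varepsilon$. Let $\varepsilon\downarrow0$. ∎

From now on, $x$ is also drawn from the source under $\mathbb P_{\theta,t}$.

**Lemma 4.** Let $u_N$ be $\eta_N$-strongly convex, with $\lambda_j\eta_N\ge\exp(-\mathrm e^{o(N)})$ for all $j$. Let $E_N$ be Borel sets of triples $(x,e,w)$ with $\limsup\mathbb P(E_N)>0$, on which $\|e\|\le C\sqrt N$.

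Then there are $\theta_j>0$, $\alpha_j\in[0,\rho_j]$ and $p_j$ satisfying (5) such that, along a subsequence, the following hold. There are deterministic parameters $\theta^N\to\theta$ and $t_j^N\to t_j(\alpha_j)$, and sets $F_N\subset E_N$ with $\mathbb P_{\theta^N,t^N}(F_N)\ge\mathrm e^{-o(N)}$. Uniformly on $F_N$, we have $\|x\|\le C\sqrt N$ and
$$\|r_j\|^2/N\to\theta_j^2,\qquad\langle e_j,r_j\rangle/N\to\alpha_j\theta_j^2,\qquad\|e_j\|^2/N\to p_j.\tag{20}$$

*Proof.* With high probability on $E_N$, $\|x\|$ and $\|w\|$ are at most $C\sqrt N$. By Lemma 3, we may shrink $E_N$ so that these bounds hold, $\operatorname{dist}(e_j,\mathbb Rw_j)\ge c\sqrt N$, and $(e,w)\in\mathcal B_R$ with $R=\mathrm e^{o(N)}$. Fix deterministic spectra satisfying (b) for which its conditional probability stays bounded below.

Integrate (19) over $x$. One term has weighted mass at least $\mathrm e^{-o(N)}$ on $E_N$. Because of the weight, the same holds after restricting to $\max_j\Delta_j=o(1)$. Restrict further to the set where the weight is positive and each $\|e_j\|^2/N$ lies in one interval of length $1/N$. This defines $F_N$, and it remains to identify the parameters.

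Fix a terminal. The nonzero $\beta_i$ are within a factor $\kappa^2$ of each other, and both zero and nonzero eigenvalues form a positive fraction. Hence $\max_i\operatorname{tr}\Sigma_i\le C\operatorname{tr}\bar\Sigma$. So $\Delta\to0$ implies $\bar\Sigma\to\mathbf I_2$, that is,
$$\vartheta(1-\bar\beta)=o(\theta),\qquad\vartheta^2\,\overline{(1-\beta)^2}+\sigma^2\,\overline{\beta^2/d}=(1+o(1))\theta^2.\tag{21}$$
The distance bound gives $\theta,\vartheta\ge c$. The second relation then gives $\theta\le C\vartheta(1+\bar\beta)$, and the first gives $\bar\beta\to1$.

Since $\alpha\bar\beta\le M_j/N$, we have $\limsup\alpha\le\rho_j<1$. By (18), $\vartheta$ is bounded, and hence so is $\theta$. Moreover, $\bar\beta\to1$ keeps $(1/t,\alpha)$ bounded and away from $(0,0)$.

Pass to a subsequence on which the parameters converge. Then $\beta$ converges uniformly on $[1/\kappa,\kappa]$, and its limit has mean one. This gives $t\to t_j(\alpha)$. Finally, (18) gives (20) and $(1-\alpha)^2\vartheta^2\to p-\alpha^2\theta^2$. So (21) becomes (5). ∎

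### C. Proof of Theorem 2

Comparing the objective at $\hat x$ with its value at a constant vector gives $\|\hat x\|_1\le CN$ and $\|\mathbf A_j\hat x_j\|\le C\sqrt N$ with high probability. By Kashin's theorem [22], a uniformly random subspace of proportional codimension satisfies $\|v\|\le C\|v\|_1/\sqrt N$ for all its vectors, with high probability. Applying this to $\ker\mathbf A_j$ shows that $\|e\|\le C\sqrt N$ with high probability.

Apply Lemma 4, with the tie-breaking term included in $u_N$, to any sequence of events of non-vanishing probability. Mark the parameters of a given fixed point by a star. We show that the lemma must return these parameters.

Fix a terminal. Put $t=t_j(\alpha)$ and $\vartheta^2=(p-\alpha^2\theta^2)/(1-\alpha)^2$, and likewise with stars. In any Hilbert space, take vectors $r,r',r_*,r_*'$ with norms $\theta,\vartheta,\theta_*,\vartheta_*$ and with $\{r,r_*\}\perp\{r',r_*'\}$. Define $(e,w)$ and $(e_*,w_*)$ by (18), with $w=0$ if $t=\infty$. Expanding gives
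$$\langle e-e_*,w-w_*\rangle=a_0-a_1\langle r,r_*\rangle+a_2\langle r',r_*'\rangle.\tag{22}$$
The coefficients depend only on the parameters, and $a_1,a_2\ge0$. We evaluate (22) in two configurations.

*First configuration.* In the decoupled network, put $r_{*j}=\theta_{*j}r_j/\theta_j^N$. Apply $g_{u,\tau_*}$ to each sample of $x+r_*$ to obtain $(e_*,w_*)$. The empirical second moments of the starred variables concentrate exponentially, so we can choose points of $F_N$ along which they converge to their means.

By (20), any limit of the normalized Gram matrices is a configuration of the above type, with $\langle r,r_*\rangle=\theta\theta_*$. Let $I_j$ be the resulting value of (22) at terminal $j$. Monotonicity of $\partial u$ and $\eta_N\to0$ give
$$\sum_jI_j/\lambda_j\ge0.$$

*Second configuration.* Take independent $d\sim\nu_j$ and standard normal $Z,Z'$. In $L^2$, put
$$r'=\vartheta Z',\qquad r=(1-\beta)r'+\sigma\beta Z/\sqrt d,$$
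where the last term is zero at $d=0$. Define the starred vectors from the same $d,Z,Z'$. The required norms and orthogonality follow from (5) and $\mathbb E\beta=1$.

Now $\langle r',r_*'\rangle=\vartheta\vartheta_*$, so by Cauchy–Schwarz the value of (22) is at least $I_j$. Also $w=\sigma\sqrt d\,Z-de$, and likewise with stars. Hence
$$I_j\le-\mathbb E[d\,(e-e_*)^2].$$

The two bounds force $e=e_*$ on $\{d>0\}$ at every terminal. There,
$$e=(1-\alpha\beta)\vartheta Z'+\sigma\alpha\beta Z/\sqrt d.$$
The coefficients of $Z$ give $\alpha\beta=\alpha_*\beta_*$. Taking means yields $\alpha=\alpha_*$, and so $t=t_*<\infty$. The coefficients of $Z'$ then give $\vartheta=\vartheta_*$, and (5) gives $\theta=\theta_*$. The fixed point was arbitrary, so it is unique.

Finally, let $E_N$ be the event that the empirical distortion differs from the claimed limit by more than $\varepsilon$. When $(\theta^N,t^N)\to(\theta_*,t_*)$, the summands under $\mathbb P_{\theta^N,t^N}$ are independent and uniformly subexponential, and their means converge to that limit. Thus $\mathbb P_{\theta^N,t^N}(E_N)\le\mathrm e^{-cN}$ for large $N$. By Lemma 4, $\mathbb P(E_N)\to0$. ∎

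### D. Proof of Theorem 3

**Lemma 5.** Suppose that a successive map $g$ satisfies (5) and (8), with all $\sigma_j>0$. Then $(\sigma,p)$ is a limit of pairs $(\sigma',p')$ for which $p'$ is the distortion at a fixed point of a strongly convex single-letter utility, at noise level $\sigma'$.

*Proof.* Replace $g$ by $(1-\varepsilon)g+\varepsilon^2y$ for small $\varepsilon>0$. Now $0<\alpha_j<\rho_j$. In each block, the Hessian bounds $0\preceq\nabla^2\phi\preceq\mathbf T_\ell^{-1}$ expressed by (7) hold with a uniform margin, where $\mathbf T_\ell=\mathrm{diag}(\tau_{B_\ell})$.

Write $a$ for the earlier blocks of $y$, and $b=y_{B_\ell}$. We claim that $g_{B_\ell}$ can be approximated in $L^2$ by $\mathbf T_\ell\nabla_b\phi_\ell$, where
$$\phi_\ell(a,b)=\tfrac14b^{\mathsf T}\mathbf T_\ell^{-1}b+\sum_i\chi_i(a)\psi_i(b)$$
still has a uniform Hessian margin in $b$. Here the sum is finite, the $\chi_i$ form a smooth partition of unity with bounded derivatives, and the $\psi_i$ are smooth with compact support.

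To see this, note that the maps $g_{B_\ell}(a,\cdot)$ are uniformly Lipschitz. They can therefore be approximated in $L^2$ by a family that takes finitely many values in $a$. Mollify the indicators in $a$ and the potentials in $b$; this converges because $Y$ has a density. Then multiply each $\psi_i$ by a smooth function of $\log\|b\|/\log K$ that equals one for $\|b\|\le K$ and zero for $\|b\|\ge K^2$. The additional Hessian terms are $O(1/\log K)$, and the gradients converge in $L^2$ as $K\to\infty$. This proves the claim.

For small $h>0$, put
$$\phi=\sum_\ell h^\ell\phi_\ell,\qquad\mathbf T=\bigoplus_\ell h^{-\ell}\mathbf T_\ell.$$
Block $\ell$ of $\mathbf T\nabla\phi$ is $\mathbf T_\ell\nabla_b\phi_\ell+O(h)$. The matrix $\mathbf T^{1/2}\nabla^2\phi\,\mathbf T^{1/2}$ is uniformly within $O(\sqrt h)$ of $\bigoplus_\ell\mathbf T_\ell^{1/2}\nabla_b^2\phi_\ell\,\mathbf T_\ell^{1/2}$. So (7) holds with a margin.

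Add a linear function to $\phi$ that raises each $\mathsf{mse}_j$ to $p_j$ if it is smaller. This changes neither $\alpha$ nor the Hessian. The resulting map is $g_{u,\tau}$, where $\tau$ is the diagonal of $\mathbf T$ and
$$u(v)=\phi^*(\mathbf T^{-1}v)-\tfrac12v^{\mathsf T}\mathbf T^{-1}v.$$
The margin makes $u$ strongly convex.

The parameters $(\alpha',p')$ of this map are arbitrarily close to $(\alpha,p)$, with $\alpha_j'<\rho_j$. Put $\lambda_j=\tau_j/t_j(\alpha_j')$ and define $\sigma_j'$ by (5). This gives a fixed point. By continuity of $\Gamma_j$ and $\Lambda_j$, $\sigma'$ is close to $\sigma$. ∎

*Achievability.* For a fixed strongly convex $u$, every point whose objective is within $1$ of the minimum lies within distance $O(1)$ of the minimizer. Lemma 5 and Theorem 2 therefore place the stated set in $\mathcal R$, even when successive maps are allowed. They also give the approximation by single-letter utilities.

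*Converse.* Let $(\sigma,D)$ be achievable. Add $\eta_N\|v\|^2/2$ to the utility, with $\eta_N=\epsilon_N/N^2$. On the success event, intersected with $\|x\|\le C\sqrt N$, the original objective has an $\epsilon_N/2$-minimizer of norm $O(\sqrt N)$. The new minimizer is then an $\epsilon_N$-minimizer of the original objective, so it satisfies $\|e_j\|^2\le ND_j$.

Lemma 4 now supplies sets $F_N$ and parameters $(\theta,\alpha,p)$ that satisfy (5) and $p\le D$. We extract a successive map from them.

*Step 1: ordering the terminals.* Put $\tau_j=\lambda_jt_j^N$. Pass to a subsequence on which all ratios $\tau_j/\tau_{j'}$ converge in $[0,\infty]$. Group the terminals with comparable $\tau_j$, and order the groups by increasing size of $\tau_j$.

Fix a group $B$. Let $a$ be the part of $x+r$ in earlier groups, and put $b=x_B+r_B$. The estimator (3) is nonexpansive in the norm $(\sum_j\|v_j\|^2/\tau_j)^{1/2}$. On $F_N$, setting its inputs from later groups to zero therefore changes its output in $B$ by $o(\sqrt N)$. Call the modified output $\Psi(a,b)$. It is Lipschitz in $b$, uniformly in $a$ and $N$. We need no regularity in $a$.

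*Step 2: restoring independence.* Let $P=\mathbb P_{\theta^N,t^N}$ and $Q=P(\cdot\mid F_N)$. Their relative entropy satisfies $\mathrm{KL}(Q\|P)=o(N)$. Under a third law $Q'$, draw $a$ from $Q$ and then draw $(x,r_B)$ from $P(\cdot\mid a)$. This conditional law is a product over the samples.

Marton's inequality [23] couples any law with a product law on $N$ letters so that the expected number of differing letters is at most $\sqrt{N\,\mathrm{KL}/2}$. Applied conditionally on $a$, it couples $Q$ and $Q'$ with the same $a$ and with $o(N)$ differing samples on average.

Under either law, a uniformly chosen sample has relative entropy $o(1)$ from its sub-Gaussian law under $P$. Its squared norm is therefore uniformly integrable. So the two versions of $(x,r_B)$ differ by $o(N)$ in expected squared norm. By the Lipschitz property and (20), for $j\in B$,
$$\frac1N\mathbb E_{Q'}\|\Psi_j-x_j\|^2\to p_j,\qquad\frac1N\mathbb E_{Q'}\langle\Psi_j,r_j\rangle\to\alpha_j\theta_j^2.\tag{23}$$
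The second limit uses that $r_B$ is centered and independent of $(x,a)$ under $Q'$.

*Step 3: averaging.* Choose $n$ uniformly. With all other inputs fixed, the map $b_n\mapsto\Psi_n(a,b)$ has the form (7), since restrictions of convex functions are convex. Average this map under $Q'$ over $n$ and the other samples, conditionally on the value of $a_n$. The result $g_B(a_n,\cdot)$ again has the form (7).

Given $a_n$, the pair $(x_n^J,r_{B,n})$ is independent of the variables averaged over. Thus
$$g_B(a_n,b_n)=\mathbb E_{Q'}[\Psi_n\mid a_n,x_n^J,r_{B,n}].$$
This keeps the correlation in (23) and, by Jensen's inequality, does not increase the error.

By Pinsker's inequality, the density of $a_n$ under $Q'$ relative to $P$ is $1+o(1)$ outside a set of vanishing probability under both laws. Set $g_B=0$ on that set. By Cauchy–Schwarz, in the single-letter channel with noise levels $\theta^N$ the error is at most $p_j+o(1)$ and the parameter $\alpha$ is $\alpha_j+o(1)$.

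Doing this for every group gives a successive map. Multiply it by a factor $1-o(1)$ to ensure that its parameters $\alpha_j$ are at most $\rho_j$. It then satisfies (5) and (8) for a pair $(\sigma+o(1),D+o(1))$. By Lemma 5, $(\sigma,D)$ lies in the closure obtained from maps of the form (7). ∎

## VI. Conclusion

A finite-size comparison with Gaussian denoising determines the rate-distortion region of convex MAP estimation in the networks of Section II. Single-letter utilities exhaust this region, and a separation of scales between terminals lets them match successive estimators. At equal rates and vanishing noise, with Gaussian matrices, the $\ell_{2,1}$-norm is optimal for a common support. In the same regime, the soft thresholding of [1] is nearly optimal for sufficiently sparse common and innovation components. Non-convex utilities, rates $\rho_j\ge1$ and a closed form for the boundary at unequal rates are not treated here.
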